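# Outliers Cost a Factor of Two: Tournament Ranking and Correlation Clustering with Few Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two problems on complete graphs whose pair weights satisfy probability constraints. The first is ranking, which includes feedback arc set in tournaments and Kemeny aggregation. The second is correlation clustering into at most $k$ clusters. In both, vertices may be discarded as outliers at arbitrary penalties.

For fixed $k$ and $\varepsilon>0$ we give randomized polynomial-time algorithms that lose a factor of $2$ on the penalties and only $1+\varepsilon$ on the cost of the pairs. In particular, both prize-collecting problems have a 2-approximation. Given a budget $B$ for outliers, we spend at most $(2+\varepsilon)B$ and come within $1+\varepsilon$ of the best cost achievable with budget $B$. Under the Unique Games Conjecture, the constant 2 cannot be lowered in any of these results. For ranking, one algorithm thus contains both the approximation scheme for feedback arc set and the 2-approximation for feedback vertex set in tournaments.

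## 1 Introduction

A few corrupted items can account for most of the disagreements in a set of pairwise comparisons. Aboud [1] therefore studied correlation clustering in which a vertex may be left out at a penalty. He gave constant-factor approximations and asked about the version with a budget on the outliers.

The underlying question is how much accuracy must be lost because the outliers are unknown. We answer it for ranking and for clustering with a bounded number of clusters. Without outliers, both problems have approximation schemes.

### 1.1 The Model

Let $V=\{1,\dots,n\}$. All input numbers are nonnegative rationals.

- **Ranking.** Placing $u$ before $v$ costs $w(u,v)$, where $w(u,v)+w(v,u)=1$ for $u\ne v$. We put $w(v,v)=0$. An *arrangement* of a set is a linear order of it.
- **$k$-clustering.** Separating $u$ and $v$ costs $w^+(uv)$ and joining them costs $w^-(uv)$, where $w^+(uv)+w^-(uv)=1$. An *arrangement* of a set is a partition of it into at most $k$ clusters.

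We write $d(\sigma)$ for the total cost of the pairs in an arrangement $\sigma$. We write $\mathrm{opt}(K)$ for the least cost of an arrangement of $K\subseteq V$. Each vertex has a penalty $c(v)$. A *solution* consists of a set $U$ of outliers and an arrangement $\sigma$ of $V\setminus U$. Its cost is $c(U)+d(\sigma)$.

### 1.2 Previous Results

For an unrestricted number of clusters, Aboud [1] obtained ratio 9 for 0/1 weights and ratio 17 under probability constraints. His algorithms first remove outliers and then run the pivoting algorithm of Ailon, Charikar and Newman [2]. Devvrit, Krishnaswamy and Rajaraman [7] treated a budget on the number of outliers, losing constant factors in both the budget and the cost.

Tight results are known in two extreme cases.

- **No vertex may be discarded.** Ranking has an approximation scheme by Kenyon-Mathieu and Schudy [12]. For $k$-clustering there are schemes by Giotis and Guruswami [8] and by Karpinski and Schudy [11].
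- **No disagreement is allowed.** Ranking becomes feedback vertex set in tournaments. Lokshtanov et al. [15] gave a randomized 2-approximation, and a deterministic one appeared recently [17]. Clustering with any number of clusters becomes cluster vertex deletion, which has a 2-approximation by Aprile et al. [4].

We know of no earlier tight result in which both kinds of cost are present.

### 1.3 Our Results

The following hold for ranking and for $k$-clustering. The algorithms are randomized, and repetition makes their failure probability arbitrarily small.

1. **Penalties (Theorems 6 and 10).** We find a solution with
$$c(U)+d(\sigma)\le \min_{U^*\subseteq V}\big(2c(U^*)+(1+\varepsilon)\,\mathrm{opt}(V\setminus U^*)\big).\tag{1}$$
Up to a polynomial in the input size, the time is $n^{\mathrm{poly}(1/\varepsilon)}$ for ranking and $2^{\mathrm{poly}(k/\varepsilon)}$ for clustering. Taking $\varepsilon=1$ gives a 2-approximation.

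2. **Budget (Theorem 12).** For fixed $k$ and $\varepsilon$ we find, in polynomial time, a solution with
$$c(U)\le(2+\varepsilon)B,\qquad d(\sigma)\le(1+\varepsilon)\min_{c(U^*)\le B}\mathrm{opt}(V\setminus U^*).\tag{2}$$

3. **Tightness (Theorem 13).** Under the Unique Games Conjecture, no constant below 2 is possible in (1) or (2), whatever factor is allowed on the pairs.

The second result settles the budget question of [1] for a fixed number of clusters. We do not determine the polynomial-time threshold for an unrestricted number of clusters.

Our recursion follows [15]. If a good solution keeps few of the current vertices, a local-ratio step [5] discards half of the current vertices. Otherwise a random sample has a constant chance of avoiding all outliers, and we use it to split the instance.

The difficulty is to lose only $1+\varepsilon$ on the pairs. The known schemes inspect the set that they arrange. Here that set is unknown, and it shrinks whenever the local-ratio steps discard one of its vertices. Our main technical contribution is a ranking scheme that sees only a constant-size sample at each step and tolerates adversarial deletions between steps. Its error is bounded in hindsight, by how long each pair survives in the recursion (Lemma 8).

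Section 2 presents the algorithm, and Section 3 reduces its analysis to a game. Sections 4 and 5 give strategies for that game. Section 6 treats budgets, and Section 7 proves tightness.

## 2 The Algorithm

A *task* $(W,\kappa)$ asks for a solution on $W\subseteq V$ with at most $\kappa$ clusters. In ranking, $\kappa$ is ignored. There are two kinds of *moves*.

- A *finish* is an arrangement of $V$ with at most $\kappa$ clusters. It is applied to $W$ by restriction.
- A *cut* is a partition $V=L\cup R$. In ranking, it puts $W\cap L$ before $W\cap R$ and leaves these two sets as tasks. In clustering, it requires $\kappa\ge2$ and leaves the tasks $(W\cap L,1)$ and $(W\cap R,\kappa-1)$, which use disjoint clusters.

A finish *settles* all pairs, and a cut settles the pairs that it separates. Let $a(uv)$ be the cost of a settled pair if both its vertices are kept, and put $a(uv)=0$ for other pairs. For any function $a$ on pairs, $a(X)$ denotes its sum over the pairs inside $X$.

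A *rule* computes a move in polynomial time from $\kappa$, a *sample* in $V^s$, and an *advice* from a finite set $A$. It does not see $W$. The rules of Sections 4 and 5 come with two more parameters, a fraction $\varphi>0$ and a height $H$.

We use two procedures that lower penalties. The first is a version of a step in [15]. The second is the usual primal-dual step for generalized vertex cover, a problem that also appears in Phase 0 of [1].

**Thin$(W,c)$.** Let $\mu$ be the $\lceil |W|/2\rceil$-th smallest penalty in $W$. Put $g(v)=\min(c(v),\mu)$ and return $c'=c-g$.

**Pay$(W,c,a)$.** Greedily find a maximal $y\ge0$ on the pairs of $W$ subject to $y(uv)\le a(uv)/2$ and $\sum_u y(uv)\le c(v)$. Return $c'(v)=c(v)-\sum_u y(uv)$.

**Solve$(W,\kappa,c,h)$.**

1. Discard the vertices of zero penalty and remove them from $W$. If $W$ is now empty, stop.
2. Form the candidate solution that discards all of $W$.
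3. Form the candidate Solve$(W,\kappa,\text{Thin}(W,c),h)$.
4. If $h\ge1$, make $\tau=\lceil4^{s+1}/\varphi\rceil$ trials. In each trial draw a uniform sample from $W^s$. For every advice, compute the move and $c'=\text{Pay}(W,c,a)$, and form a candidate as follows.
   - After a finish, keep exactly the vertices with $c'>0$.
   - After a cut, call Solve on both tasks with $c'$ and $h-1$, and combine the answers.
5. Return the candidate of least cost with respect to $c$.

The algorithm is Solve$(V,k,c,H)$.

## 3 Analysis

**Lemma 1.** *After Thin, at least half of $W$ has $c'=0$. If $X\subseteq W$ and $|X|\le|W|/4$, then $g(W)\le2g(W\setminus X)$.*

*Proof.* The first claim is immediate. At least half of $W$ has $g=\mu$, so $g(X)\le\mu|W|/4\le g(W)/2$. □

**Lemma 2.** *After Pay:*

*(a) if $c'>0$ on $S\subseteq W$, then $c(W\setminus S)+a(S)\le c'(W\setminus S)+2y(W)$;*

*(b) for every $X\subseteq W$, $\;2c'(W\setminus X)+2y(W)\le2c(W\setminus X)+a(X)$.*

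*Proof.* (a) By maximality, a pair inside $S$ has $a(uv)=2y(uv)$. Any other pair contributes at most $2y(uv)$ to $(c-c')(W\setminus S)$.

(b) A pair inside $X$ has $a(uv)\ge2y(uv)$. Any other pair contributes at least $y(uv)$ to $(c-c')(W\setminus X)$. □

### 3.1 The Game

Fix a rule and a set $K\subseteq V$, to be thought of as the vertices that an optimal solution keeps. A player and an adversary start from the task $(K,k)$. Each task is played as follows.

1. The adversary deletes any vertices it likes, leaving a set $X$. If $X$ is empty, this branch ends.
2. The player declares at least $\varphi|X|^s$ samples of $X^s$ *good*, and names an advice for each.
3. The adversary picks a good sample. The resulting move is applied to $X$, and the player pays $a(X)$. After a cut, play continues on both tasks.

The player has unlimited computing power. Her choices may depend on $K$ and on the sets $X$ and the samples chosen along the current branch. A *position* $P$ is the history of a branch just before step 1.

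For a fixed strategy, let $F(P)$ be the largest total payment that the adversary can extract from $P$ on. The definition gives two properties.

- **(F1)** Deleting vertices from the set of $P$ does not increase $F$.
- **(F2)** If $P$ has a nonempty set $X$, every good sample gives $a(X)+F(P_L)+F(P_R)\le F(P)$. Here $P_L,P_R$ are the resulting positions. Their terms are absent after a finish.

Call the rule *$\varepsilon$-accurate* if for every $K$ some strategy makes at most $H$ moves on each branch and always pays at most $(1+\varepsilon)\,\mathrm{opt}(K)$ in total.

**Lemma 3.** *Let $P$ be a position with task $(X,\kappa)$ and at most $h$ moves left on each branch, and let $W\supseteq X$. With probability at least $1/2$, Solve$(W,\kappa,c,h)$ returns a solution of cost at most $2c(W\setminus X)+F(P)$. It makes $O(n)(4\tau|A|)^h$ recursive calls.*

*Proof.* We use induction on $h$ plus the number of positive penalties in $W$. By (F1), we may delete from $X$ the vertices removed in step 1. If $X$ is then empty, the candidate of step 2 suffices.

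Suppose $|X|\le|W|/4$. With probability at least $1/2$, the call in step 3 meets its bound for $c'$. By Lemma 1, its cost for $c$ is then at most
$$g(W)+2c'(W\setminus X)+F(P)\le 2c(W\setminus X)+F(P).$$

Suppose $|X|>|W|/4$. A trial draws a good sample with probability at least $\varphi4^{-s}$. With the player's advice, both recursive calls meet their bounds with probability at least $1/4$. Hence some trial succeeds with probability at least $1-1/\mathrm e$. That trial keeps only vertices with $c'>0$. By Lemma 2(a), Lemma 2(b) and (F2), in this order, its candidate costs at most
$$2y(W)+2c'(W\setminus X)+F(P_L)+F(P_R)\le2c(W\setminus X)+F(P).$$

A chain of recursive calls has at most $h$ cuts and at most $\log_2n+1$ thinning steps. There are $O(2^hn)$ ways to interleave them, and each cut has at most $2\tau|A|$ continuations. □

An $\varepsilon$-accurate rule therefore gives (1). It remains to construct such rules.

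### 3.2 Two Ways to Finish

Each of our rules combines several procedures, and the advice says which one to use. Unused sample entries are ignored. Throughout, $m=|X|$ and $[J]=\{1,\dots,J\}$.

If $m\le m_1\le s$, the player can *finish exactly*. The good samples list $X$ in their first $m_1$ entries. The advice is any desired arrangement of these entries, which the rule extends arbitrarily to $V$. This needs only $\varphi\le m_1^{-m_1}$.

The second way to finish is the batch sampling method of Goldreich, Goldwasser and Ron [9]. We include a proof because the procedure must work without seeing $X$.

**Lemma 4.** *Suppose that giving $u,v$ the labels $i,j\in[J]$ costs $\psi_{uv}(i,j)\in[0,1]$, and let $\gamma>0$. There is a procedure that labels $V$ from a sample of size $s=\mathrm{poly}(J/\gamma)$ and an advice in $[J]^s$, with the following property. For every labeling of a nonempty set $X$, at least half of the samples in $X^s$ have an advice whose output costs at most $\gamma m^2$ more on $X$ than that labeling.*

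*Proof.* Put $\psi_{vv}=0$, $T=\lceil8/\gamma\rceil$ and $r=\lceil(4J/\gamma)^2\rceil$. The *batch* of $v\in V$ is the number of entries smaller than $v$ among the first $T$ sample entries. Each of the $T+1$ batches has $r$ further entries, whose labels are given by the advice. A vertex takes the label of least cost against the $r$ entries of its batch.

For the analysis, start from the given labeling and relabel $X$ batch by batch. The advice for a batch is the current labeling of its $r$ entries. That labeling is independent of these entries.

After scaling by $m/r$, the sample estimates the cost of each label of a vertex with standard deviation at most $m/(2\sqrt r)$. Relabeling that vertex alone increases the cost by at most twice the largest estimation error. This has expectation at most $Jm/\sqrt r$.

Relabeling a whole batch at once adds at most 2 for each pair inside the batch. The expected number of pairs of $X$ that share a batch is at most $m\sum_{i=1}^m(1-i/m)^T\le m^2/T$.

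The total increase is thus bounded by a nonnegative random variable of mean at most $\gamma m^2/2$. Markov's inequality completes the proof. □

We also use the following Chernoff bound. If $E$ is a sum of independent $[0,1]$ variables with mean $\mu$, and $t>0$, then
$$\Pr[E\ge t]\le(\mathrm e\mu/t)^t.\tag{3}$$

## 4 The Clustering Case

As in [8, 11], the strategy either finishes an instance of high cost or splits off its largest cluster.

**Lemma 5.** *For $0<\varepsilon\le1$, $k$-clustering has an $\varepsilon$-accurate rule with $H=k$ and with $s$, $\log|A|$ and $\log(1/\varphi)$ at most $\mathrm{poly}(k/\varepsilon)$.*

*Proof.* Put $\delta=\varepsilon/(24k)$, $\eta=1/(24k)$ and $\rho=\delta\eta^2/8$. Let $r$ be a sufficiently large polynomial in $k/\varepsilon$, and let $m_1=8r^2$.

Consider a task $(X,\kappa)$ after the deletions. Let $\sigma:X\to[\kappa]$ be an optimal clustering of $X$, with cost $z$ and with largest cluster $C_1$. We show that the player can keep her payment, plus the optima of the resulting tasks, at most $(1+12\delta)z$. This suffices, because deletions do not increase optima and $(1+12\delta)^k\le1+\varepsilon$.

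If $\kappa=1$, she finishes trivially. If $m\le m_1$, she finishes exactly. If $z\ge\rho m^2$, she uses Lemma 4 with $\gamma=\delta\rho$.

Otherwise she cuts. The sample has $r$ entries, and the advice gives their labels under $\sigma$. Let $j(v)$ be a label of least cost for $v$ against the sample, and put $L=\{v:j(v)=1\}$.

Let $e_v$ be the cost of the pairs containing $v$ under $\sigma$, so $\sum_ve_v=2z$. Let $N=\{v\in X:e_v>\eta m\}$. Then $|N|\le2z/(\eta m)\le2\rho m/\eta$. We modify $\sigma$ in two steps.

*First, give each $v\in N$ the label $j(v)$.* As in Lemma 4, the increase in cost is bounded by a nonnegative variable of mean at most
$$|N|\Big(\frac{km}{\sqrt r}+|N|\Big)\le\frac{2z}{\eta}\Big(\frac k{\sqrt r}+\frac{2\rho}\eta\Big)\le\delta z.$$

*Second, give the label $j(v)$ to each $v\in X\setminus N$ for which exactly one of $j(v),\sigma(v)$ equals 1.* Call these vertices *misled*. Each costs at most $m$.

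Since $|C_1|\ge m/k$, with probability at least $3/4$ the sample entries are distinct and at least $r/(2k)+1$ of them lie in $C_1$. Assume this event, and let $v$ be misled. Every entry in $C_1\setminus\{v\}$ contributes $w^++w^-=1$ to the sum of the sample costs of the labels $j(v)$ and $\sigma(v)$. Hence the sample cost of $\sigma(v)$ is at least $t=r/(4k)$.

For $v\notin N$ we have $4\mathrm ek\,e_v/m\le1/2$. By (3), the unconditional probability that the sample cost of $\sigma(v)$ reaches $t$ is at most
$$(4\mathrm ek\,e_v/m)^t\le\delta e_v/m.$$
Charging $m$ to every $v\notin N$ for which this happens costs at most $2\delta z$ in expectation.

By Markov's inequality, with probability at least $1/2$ the two steps together cost at most $12\delta z$. These are the good samples. The modified clustering has $X\cap L$ as its first cluster and at most $\kappa-1$ other clusters, as required. □

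Lemmas 3 and 5 give our first result.

**Theorem 6.** *For $k$-clustering and $0<\varepsilon\le1$, a randomized algorithm satisfies (1) with probability at least $1/2$. Its running time is $2^{\mathrm{poly}(k/\varepsilon)}$ times a polynomial in the input size.*

## 5 The Ranking Case

Let $\theta>0$ be sufficiently small, with $1/\theta$ an integer. Put
$$\eta=\theta/24,\quad\delta=\theta^2,\quad J=1/\delta,\quad r=J^2,\quad\omega=1+1/\theta,\quad m_1=4J^2.$$
All constants hidden in $O(\cdot)$ in this section are absolute.

### 5.1 The Rule

For a cut, the sample consists of $J$ groups $S_1,\dots,S_J$ of $r$ entries each, and a *pivot* $p$. The advice is an index $b\in[J]$. For each $v\in V$, let $j(v)\in\{0,\dots,J\}$ minimize
$$\hat f_v(j)=\sum_{i\le j}\sum_{u\in S_i}w(u,v)+\sum_{i>j}\sum_{u\in S_i}w(v,u).$$

- If $j(v)<b-\omega$, put $v$ in $L$.
- If $j(v)>b+\omega$, put $v$ in $R$.
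- Otherwise put $v$ in $L$ exactly when $w(v,p)\le1/2$.

The groups locate each vertex roughly. The comparison with the pivot, as in [2], decides only the close cases.

### 5.2 The Strategy

Fix an optimal order $\pi^*$ of $K$, of cost $z$. Let $\mathrm{err}(uv)$ be the cost of the pair $uv$ in $\pi^*$, with $\mathrm{err}(vv)=0$. Let $e_v=\sum_{u\in K}\mathrm{err}(uv)$. These numbers never change, and $\sum_ve_v=2z$.

In a current set $X$ of size $m$, call $v$ *quiet* if $e_v\le\eta m$ and *noisy* otherwise. Let $Q$ be the set of quiet vertices and $N$ the set of noisy ones. A vertex that is quiet in a subset of $X$ is also quiet in $X$.

The player maintains an order $\pi$ of $X$ that agrees with $\pi^*$ on $Q$. Initially $\pi=\pi^*$, and deletions restrict $\pi$. She has three cases.

**Case 1: $m\le m_1$.** She finishes exactly with $\pi$.

**Case 2: $m>m_1$ and $|N|\ge\delta m$.** Put $\gamma=\theta\delta\eta$. She uses Lemma 4 with $\lceil1/\gamma\rceil$ labels and accuracy $\gamma/2$, and the rule sorts by label. Here a pair with distinct labels costs what sorting makes it cost, and a pair with equal labels costs 1. Splitting $\pi$ into nearly equal intervals gives a labeling of cost at most $d(\pi)+\gamma m^2/2$. So she pays at most
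$$d(\pi)+\gamma m^2\le d(\pi)+\theta\sum_{v\in X}e_v.\tag{4}$$

**Case 3: $m>m_1$ and $|N|<\delta m$.** She cuts, as follows.

Split $Q$ into consecutive blocks $B_1,\dots,B_J$ of $\pi^*$, as equal as possible. Their sizes lie in $[m/(2J),2m/J]$. For $u,v\in Q$, let $\mathrm{len}(uv)$ be the difference of their ranks in $Q$. For $p\in Q$ define
$$\Lambda(p)=\sum_{v\in Q}\mathrm{err}(pv)\min\{\mathrm{len}(pv),\,9\theta m\}.$$

Leave out the first and the last $\lfloor|Q|/4\rfloor$ vertices of $Q$, and let $\Lambda_X$ be a median of $\Lambda$ on the rest. At least $m/5$ of these middle vertices have $\Lambda(p)\le\Lambda_X$, and we call them *eligible*. At least $m/5$ have $\Lambda(p)\ge\Lambda_X$.

Draw the entries of $S_i$ uniformly from $B_i$, and draw $p$ uniformly from the eligible vertices, all independently. The advice $b$ is the index of the block containing $p$.

Let $\pi'$ order $Q$ as $\pi^*$ does, with each noisy vertex $v$ inserted between $B_{j(v)}$ and $B_{j(v)+1}$. The two new tasks inherit the restrictions of $\pi'$, which preserves the invariant.

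The *natural side* of $v$ is $L$ if $v=p$ or $v$ precedes $p$ in $\pi'$, and is $R$ otherwise. A vertex that the cut sends to the other side is a *stray*. Finally, put
$$G_X=\delta m|N|+\sum_{v\in Q}e_v^2/m.$$

**Lemma 7.** *There is an absolute constant $C$ such that, with probability at least $1/2$, all of the following hold:*

*(a) $a(X)+d(\pi'|_{X\cap L})+d(\pi'|_{X\cap R})\le d(\pi)+CG_X+4\Lambda_X$;*

*(b) the sum of $e_v$ over the quiet strays is at most $CG_X$;*

*(c) each of $X\cap L$ and $X\cap R$ has at most $4m/5$ vertices.*

*Proof.* **Moving the noisy vertices.** For $v\in N$, let $f_v(j)$ be defined like $\hat f_v(j)$, with $B_i$ in place of $S_i$. Put $\beta=|Q|/J$ and $\Delta_v=\max_j|(\beta/r)\hat f_v(j)-f_v(j)|$.

For every $j$, block $i$ contributes at most $1+\beta D_i$ to this error. Here $D_i$ is the absolute difference between the averages of $w(\cdot,v)$ over $S_i$ and over $B_i$. Therefore
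$$\mathrm E[\Delta_v]\le J+m/(2\sqrt r)\le\delta m.$$
In $\pi$, the cost of $v$ against $Q$ is within $2m/J=2\delta m$ of some $f_v(j)$. Hence $d(\pi')\le d(\pi)+\Gamma_1$, where
$$\Gamma_1=\sum_{v\in N}(2\Delta_v+2\delta m)+|N|^2,\qquad\mathrm E[\Gamma_1]\le5\delta m|N|.$$

**Locating the quiet vertices.** Let $v\in B_i$, and let $E_v$ be the sum of $\mathrm{err}(uv)$ over all entries $u$ of the groups. Increasing $j$ past a group that lies after $B_i$ adds $1-2\,\mathrm{err}(uv)$ to $\hat f_v$ for each entry $u$ of that group. The same holds for decreasing $j$ past a group that lies before $B_i$. Thus $|j(v)-i|\le1+2E_v/r$.

Call $v$ *unlucky* if $E_v>t$, where $t=r/(2\theta)$. A quiet vertex of $B_i$ that is not unlucky has $|j(v)-i|\le\omega$. We have $\mathrm E[E_v]\le2Jre_v/m$ and $4\mathrm e\,e_v/(\theta m)\le1/2$. So, for small $\theta$, (3) gives
$$\Pr[v\text{ is unlucky}]\le\Big(\frac{4\mathrm e\,e_v}{\theta m}\Big)^t\le\Big(\frac{e_v}m\Big)^2.\tag{5}$$

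Let the *zone* $Z$ consist of the blocks $B_i$ with $|i-b|\le2\omega$ and the noisy vertices with $|j(v)-b|\le2\omega$. It is an interval of $\pi'$ that contains $p$, and
$$|Z|\le(4\omega+1)\,2m/J+\delta m\le9\theta m.$$

If $v$ is not unlucky and $|j(v)-b|>\omega$, then $v$ goes to its natural side. The remaining vertices that are not unlucky lie in $Z$ and are compared with the pivot. Consequently:

> $(*)$ A stray $v$ that is not unlucky lies in $Z$. If it is also quiet, then $\mathrm{err}(pv)\ge1/2$.

**Counting inversions.** The left side of (a) is the cost of the order obtained from $\pi'$ by moving $X\cap L$ in front of $X\cap R$. It exceeds $d(\pi')$ by at most the number of inverted pairs.

In an inverted pair, either both vertices are strays, or one is a stray and the other lies between it and $p$, possibly at $p$. By $(*)$, an inverted pair with no unlucky vertex lies inside $Z$. We count three kinds of inverted pairs.

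- *Pairs with an unlucky vertex.* There are at most $\Gamma_2$ of them, where $\Gamma_2$ is $m$ times the number of unlucky vertices. By (5), $\mathrm E[\Gamma_2]\le\sum_{v\in Q}e_v^2/m$.

- *Other pairs with a noisy vertex.* There are at most $\Gamma_3=9\theta m|N\cap Z|$ of them. Given the groups, a noisy vertex lies in $Z$ for at most $9\theta m$ of the at least $m/5$ eligible pivots. So $\mathrm E[\Gamma_3]\le405\,\delta m|N|$.

- *Pairs of quiet vertices, neither of them unlucky.* Charge such a pair to a stray $v$ in it that is at least as far from $p$, in $Q$, as the other vertex. Then $v$ is charged at most $2\,\mathrm{len}(pv)$ times. By $(*)$, $\mathrm{len}(pv)\le9\theta m$ and $\mathrm{err}(pv)\ge1/2$. So there are at most $4\Lambda(p)\le4\Lambda_X$ such pairs.

**Conclusion.** Let $\Gamma_4$ be the sum in (b). For each $v$, at most $2e_v$ pivots have $\mathrm{err}(pv)\ge1/2$. By (5) and $(*)$, a quiet $v$ is a stray with probability at most $11e_v/m$. Hence $\mathrm E[\Gamma_4]\le11\sum_{v\in Q}e_v^2/m$.

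By Markov's inequality, $\Gamma_1+\Gamma_2+\Gamma_3+\Gamma_4\le CG_X$ with probability at least $1/2$, for an absolute constant $C$. This gives (a) and (b).

Since $G_X\le\theta^2m^2$, there are then at most $C\theta^2m$ unlucky vertices, and so $O(\theta m)$ strays. Each natural side has at most $3m/4+1+\delta m$ vertices. This gives (c) for small $\theta$. □

The player declares good the samples that satisfy Lemma 7. Each of the $Jr+1$ entries was drawn uniformly from a set of size at least $m/(2J)$. So the good samples form a fraction at least $\frac12(2J)^{-(Jr+1)}$ of all samples. By (c), every branch has $O(\log n)$ moves.

### 5.3 The Total Cost

Fix a complete play of the game. The sets $X$ at which cuts were made form a rooted tree, and we call them *nodes*. We write $Q_X$ for the quiet set of $X$. By (c), a child has at most $4/5$ the size of its parent.

Follow a vertex $v$ down the tree. It contributes $\delta m$ to $G_X$ when $m<e_v/\eta$, and $e_v^2/m$ when $m\ge e_v/\eta$. Both sums are geometric, so
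$$\sum_XG_X\le\sum_v\big(5\delta e_v/\eta+5\eta e_v\big)=O(\theta)z.\tag{6}$$

The terms $\Lambda_X$ need more care. Without deletions, a pair that is short relative to $m$ becomes relatively longer at each level, which gives a geometric sum. The adversary can undo this by deleting the vertices between its ends. The next lemma shows that it cannot do so for most pivots at once. This is why the player chooses among the pivots of at most median weight.

**Lemma 8.** $\sum_X\Lambda_X=O(\sqrt\theta)\,z$.

*Proof.* Let $X$ be a node and $u,v\in Q_X$. Define the *life* $t(uv,X)$ as the largest $t$ for which there is a downward path of nodes $X=X_0,\dots,X_t$ such that:

- $u,v\in Q_{X_i}$ for all $i\le t$;
- neither $u$ nor $v$ is a stray at $X_0,\dots,X_{t-1}$.

The *span* of $uv$ is the closed interval of $\pi^*$ between $u$ and $v$.

Suppose two pairs have life $t$ at $X$ and their spans intersect. Then they have the same node $X_t$. Indeed, at each $X_i$ with $i<t$, both vertices of a pair go to the same side, which is their natural side. So the whole span lies on that side of the pivot in $\pi^*$. Intersecting spans therefore go to the same child.

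Put $x_t=90\,(0.9)^t$, and fix a node $X$ of size $m$. Call $p\in Q_X$ *exceptional* if some $v\in Q_X$ has
$$\mathrm{len}(pv)>x_{t(pv,X)}\,m.$$

We count the exceptional vertices. For a fixed $t$, mark every $\lceil x_tm\rceil$-th vertex of $Q_X$. There are at most $1/x_t$ marks, and every pair of length greater than $x_tm$ has a mark in its span. All pairs of life $t$ that span a given mark lie in one node, of size at most $(0.8)^tm$. So the number of exceptional vertices is at most
$$\sum_{t\ge0}\frac{(0.8)^tm}{x_t}=\frac m{90}\sum_{t\ge0}\Big(\frac89\Big)^t=\frac m{10}.$$

At least $m/5$ vertices have $\Lambda(p)\ge\Lambda_X$, so at least $m/10$ of them are not exceptional. Summing $\Lambda(p)$ over these vertices gives
$$\Lambda_X\le20\sum_{uv\subseteq Q_X}\mathrm{err}(uv)\min\{9\theta,\,x_{t(uv,X)}\}\le60\sqrt\theta\sum_{uv\subseteq Q_X}\mathrm{err}(uv)\sqrt{x_{t(uv,X)}}.$$

Now fix a pair $uv$. The nodes with $u,v\in Q_X$ form a path starting at the root. Break this path after each node at which $u$ or $v$ is a stray. Within one piece, the life of $uv$ is the distance to the end of the piece, so it takes each value at most once. Since $\sum_t\sqrt{x_t}=O(1)$, each piece contributes $O(\sqrt\theta)\,\mathrm{err}(uv)$ to $\sum_X\Lambda_X$.

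Each break is caused by a quiet stray. By Lemma 7(b) and (6),
$$\sum_{uv}\mathrm{err}(uv)\cdot(\text{number of pieces of }uv)\le z+\sum_X\ \sum_{v\text{ a quiet stray at }X}e_v=O(z).$$
This completes the proof. □

**Lemma 9.** *For $0<\varepsilon\le1$, ranking has an $\varepsilon$-accurate rule with $H=O(\log n)$ and with $s$, $\log|A|$ and $\log(1/\varphi)$ at most $\mathrm{poly}(1/\varepsilon)$.*

*Proof.* Deletions do not increase $d(\pi)$. The sets at which the player finishes are disjoint. Summing Lemma 7(a) over the cuts and (4) over the finishes, her total payment is at most
$$z+2\theta z+\sum_X(CG_X+4\Lambda_X)=(1+O(\sqrt\theta))\,z.$$
Here we used (6) and Lemma 8. Take $\theta$ to be a small constant times $\varepsilon^2$. □

Lemmas 3 and 9 give our main result.

**Theorem 10.** *For ranking and $0<\varepsilon\le1$, a randomized algorithm satisfies (1) with probability at least $1/2$. Its running time is $n^{\mathrm{poly}(1/\varepsilon)}$ times a polynomial in the input size.*

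Very large penalties turn this into an approximation scheme for feedback arc set in tournaments. Very small penalties turn it into a 2-approximation for weighted feedback vertex set in tournaments.

## 6 The Budgeted Case

We use Lagrangian relaxation and guess the expensive items, as in [10, 14]. The extra difficulty is to pass between the solutions for two multipliers, since their arrangements may be unrelated. We do this by first splitting the instance into tasks of small cost.

Fix $k$ and $0<\varepsilon\le1$. Let $U^*$ be optimal for the budget $B$, and put $K=V\setminus U^*$ and $z=\mathrm{opt}(K)$. Fix an $\varepsilon$-accurate rule and its strategy for $K$.

Two degenerate cases follow from (1).

- If $z=0$, scale $c$ and $B$ so that $2B$ is below the least positive pair weight. Then (1) forces $d(\sigma)=0$ and $c(U)\le2B$.
- If $B=0$, replace every positive penalty by $n^2$. Then (1) forces $c(U)=0$ and $d(\sigma)\le(1+\varepsilon)z$.

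So assume $B,z>0$. Guess a power $\bar z$ of $1+\varepsilon$ with $(1+\varepsilon)z\le\bar z\le(1+\varepsilon)^2z$. There are polynomially many choices.

Call $v$ *expensive* if $c(v)>\varepsilon B$. Guess the fewer than $1/\varepsilon$ expensive vertices of $U^*$ and discard them. Raise the penalty of every other expensive vertex to at least $20B/\varepsilon$. This does not change $c(U^*)$.

**Phase I: splitting.** We maintain residual penalties $c_0$, initially equal to $c$, and a collection of tasks. We start with one task, on all undiscarded vertices. For the analysis, each task $W$ carries a position $P$ whose set is $K\cap W$.

Call a task *light* if $c(W\setminus K)\le\varepsilon B$ and $F(P)\le\varepsilon\bar z$. Light tasks are left alone. Any other task is processed as follows.

- If $|K\cap W|\le|W|/4$, apply Thin to $c_0$ on $W$, and discard the vertices of $W$ whose residual penalty is zero.
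- Otherwise apply the move given by a good sample and its advice. Do not call Pay.

By (F1) and (F2), at most $2/\varepsilon$ tasks at any one depth of this process are not light. The depth is $O(\log n)$, so the process involves $O(\log n)$ decisions. The algorithm makes each decision at random, and is right with probability bounded below by a constant. It aborts any run that makes too many decisions. After polynomially many runs, some run is entirely right with probability at least $3/4$. Consider that run.

Let $W_0$ be the set of surviving vertices, and put $c_0=0$ outside $W_0$. Let $W_1,\dots,W_q$ be the light tasks, with positions $P_i$. Every pair of $W_0$ that is not inside some $W_i$ has been settled, at a cost $a(uv)$. With $g=c-c_0$, Lemma 1, (F1) and (F2) give
$$g(V)\le2g(U^*),\qquad a(K\cap W_0)+\sum_iF(P_i)\le\bar z.\tag{7}$$

**Phase II: sweeping a multiplier.** Let $\lambda$ start at $\varepsilon B/\bar z$ and grow by factors of $1+\varepsilon$, until it first reaches or exceeds $B/(\varepsilon\bar z)$.

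For the first value, run Pay$(W_0,c_0,\lambda a)$. For each next value $\lambda'=(1+\varepsilon)\lambda$, raise the previous $y$ greedily until it is maximal again. Only pairs with $y(uv)=\lambda a(uv)/2$ can rise, so the new values satisfy $y\le y'\le(1+\varepsilon)y$. Let $c_\lambda$ denote the residual penalties for $\lambda$.

For each $\lambda$ and $i$, run Solve on $W_i$ with penalties $c_\lambda/\lambda$. Repeat it often enough that all these calls meet the bound of Lemma 3 with probability at least $3/4$. We obtain a kept set $S_i$ and an arrangement $\sigma_i$ with
$$c_\lambda(W_i\setminus S_i)+\lambda d(\sigma_i)\le b_i:=2c_\lambda(W_i\setminus K)+\lambda F(P_i)\le\varepsilon(2B+\lambda\bar z).$$
The solution for $\lambda$ keeps the sets $S_i$. It also keeps the vertices of $W_0$ outside the tasks that have $c_\lambda>0$.

We pass from this solution to the one for $\lambda'$, whose parts we denote by primes, as follows.

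1. Outside the tasks, drop one at a time the kept vertices with $c_{\lambda'}=0$.
2. For each $i$ in turn, drop the vertices of $S_i\setminus S_i'$ one at a time. Then switch to the restriction of $\sigma_i'$, and add the vertices of $S_i'\setminus S_i$ one at a time.

The whole sweep gives a list of solutions in which consecutive outlier sets differ by at most one vertex.

**Lemma 11.** *The solution for $\lambda$, and every solution on the way from it to the solution for $\lambda'$, satisfies*
$$c(U)+\lambda d(\sigma)\le(1+2\varepsilon)(2B+\lambda\bar z).$$

*Proof.* All kept vertices have $c_\lambda>0$. By Lemma 2(a), $c_0(U)+\lambda d(\sigma)$ is at most $2y(W_0)$, plus the $c_\lambda$-penalties of the outliers in $W_0$, plus $\lambda$ times the pair costs inside the tasks.

Put $D=c_\lambda-c_{\lambda'}$, so that $D(W_0)\le2\varepsilon y(W_0)$. The last two terms are bounded as follows.

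- An outlier $v$ outside the tasks contributes at most $D(v)$.
- A task that still has its old solution contributes at most $b_i$.
- A task that has its new solution contributes at most $D(W_i)+(1+\varepsilon)b_i$.
- The one task in transition keeps $S_i\cap S_i'$ and uses a restriction of $\sigma_i$ or $\sigma_i'$. It contributes at most the sum of the two preceding bounds.

Therefore
$$c_0(U)+\lambda d(\sigma)\le(1+\varepsilon)\Big(2y(W_0)+\sum_ib_i\Big)+\varepsilon(2B+\lambda\bar z).$$
By Lemma 2(b) and (7), $2y(W_0)+\sum_ib_i\le2c_0(U^*)+\lambda\bar z$. Adding $g(U)\le g(V)\le2g(U^*)$ completes the proof. □

**Theorem 12.** *For fixed $k$ and $\varepsilon>0$, both ranking and $k$-clustering have a randomized polynomial-time algorithm that satisfies (2) with probability at least $1/2$.*

*Proof.* We always have $\lambda\bar z\le2B/\varepsilon$, so the bound in Lemma 11 is below $20B/\varepsilon$. Hence the only expensive vertices ever discarded are the guessed ones. Consecutive solutions in the list therefore differ in $c(U)$ by at most $\varepsilon B$.

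By Lemma 11, the last solution has $d(\sigma)\le(1+2\varepsilon)^2\bar z$. Take the first solution in the list with this property.

- If it begins the list, then $\lambda\bar z=\varepsilon B$, and Lemma 11 gives $c(U)\le(1+2\varepsilon)(2+\varepsilon)B$.
- Otherwise its predecessor has $d(\sigma)>(1+2\varepsilon)\bar z$. By Lemma 11, the predecessor spends at most $2(1+2\varepsilon)B$. Adding $\varepsilon B$ stays within the same bound.

Among all solutions generated, over all guesses and runs, the algorithm returns one of least $d(\sigma)$ subject to $c(U)\le(1+2\varepsilon)(2+\varepsilon)B$. Rescaling $\varepsilon$ gives (2). □

## 7 Tightness

The reductions here are standard. The one for ranking follows the idea of Speckenmeyer [16].

**Theorem 13.** *Consider ranking, or $k$-clustering for any fixed $k\ge1$, with 0/1 weights and unit penalties. Let $1\le\beta<2$. Suppose a polynomial-time algorithm satisfies (1) or (2) with factor $\beta$ on the outliers and any finite factor on the pairs. Then Vertex Cover has a polynomial-time $\beta$-approximation, randomized if the given algorithm is.*

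*Proof.* Let $G$ be a graph on $n_0$ vertices.

For clustering, label the edges of $G$ by "−" and all other pairs by "+". Add $n_0+1$ vertices that are "+" to everything.

For ranking, list the vertices of $G$ and insert $n_0+1$ new vertices between each consecutive two. Orient all pairs forward, except the edges of $G$, which point backward.

In both instances, deleting a vertex cover leaves an arrangement of cost zero. Conversely, suppose that deleting at most $n_0$ vertices leaves cost zero. Every group of new vertices has a survivor. A surviving edge of $G$ would then create an inconsistent triangle, so the deleted set covers $G$.

Guarantee (2), tried with every value of $B$, therefore gives a $\beta$-approximate cover. So does guarantee (1), after we delete one end of each violated pair. □

Under the Unique Games Conjecture, such an approximation of Vertex Cover is NP-hard [13]. The factor $1+\varepsilon$ cannot be replaced by 1 either, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Indeed, ranking [3, 6] and $k$-clustering for $k\ge2$ [8] are NP-hard even without outliers.

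## 8 Open Problems

1. **Many clusters.** Theorem 6 gives a polynomial-time 2-approximation for the problem of [1] whenever some optimal solution has at most $(\log n)^\alpha$ clusters, for a small absolute constant $\alpha>0$. Is ratio 2 achievable in general?
2. **Derandomization.** Can Theorem 10 be made deterministic in polynomial time, as has been done for feedback vertex set in tournaments [17]?
3. **Running time.** Can the exponent of $n$ in Theorem 10 be made independent of $\varepsilon$?

## Bibliography

[1] A. Aboud. *Correlation Clustering with Penalties and Approximating the Reordering Buffer Management Problem.* M.Sc. thesis, Technion, 2008.

[2] N. Ailon, M. Charikar, and A. Newman. Aggregating inconsistent information: Ranking and clustering. *Journal of the ACM*, 55(5), 2008.

[3] N. Alon. Ranking tournaments. *SIAM Journal on Discrete Mathematics*, 20(1), 2006.

[4] M. Aprile, M. Drescher, S. Fiorini, and T. Huynh. A tight approximation algorithm for the cluster vertex deletion problem. In *IPCO*, 2021. arXiv:2007.08057.

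[5] R. Bar-Yehuda and S. Even. A local-ratio theorem for approximating the weighted vertex cover problem. *Annals of Discrete Mathematics*, 25, 1985.

[6] P. Charbit, S. Thomassé, and A. Yeo. The minimum feedback arc set problem is NP-hard for tournaments. *Combinatorics, Probability and Computing*, 16(1), 2007.

[7] Devvrit, R. Krishnaswamy, and N. Rajaraman. Robust correlation clustering. In *APPROX*, 2019.

[8] I. Giotis and V. Guruswami. Correlation clustering with a fixed number of clusters. *Theory of Computing*, 2:249–266, 2006.

[9] O. Goldreich, S. Goldwasser, and D. Ron. Property testing and its connection to learning and approximation. *Journal of the ACM*, 45(4), 1998.

[10] K. Jain and V. V. Vazirani. Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation. *Journal of the ACM*, 48(2), 2001.

[11] M. Karpinski and W. Schudy. Linear time approximation schemes for the Gale-Berlekamp game and related minimization problems. In *STOC*, 2009. arXiv:0811.3244.

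[12] C. Kenyon-Mathieu and W. Schudy. How to rank with few errors. In *STOC*, 2007.

[13] S. Khot and O. Regev. Vertex cover might be hard to approximate to within 2−ε. *Journal of Computer and System Sciences*, 74(3), 2008.

[14] J. Könemann, O. Parekh, and D. Segev. A unified approach to approximating partial covering problems. *Algorithmica*, 59(4), 2011.

[15] D. Lokshtanov, P. Misra, J. Mukherjee, F. Panolan, G. Philip, and S. Saurabh. A 2-approximation algorithm for feedback vertex set in tournaments. arXiv:1809.08437, 2018.

[16] E. Speckenmeyer. On feedback problems in digraphs. In *WG*, 1989.

[17] A deterministic 2-approximation for feedback vertex set in tournaments. Preprint, arXiv:2612.13172, 2026.
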